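\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf E}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\Hel}{\mathrm H}
\newcommand{\qp}{\mathrm{qp}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
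\newcommand{\fr}{\mathrm F}

\title{Learning Arbitrary Gaussian Mixtures Reduces to\\ Detecting One Non-Gaussian Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixtures of $k$ Gaussians on $\R^d$ are hard to learn because they can hide a non-Gaussian direction, as the ``parallel pancakes'' do. We prove that, up to quasi-polynomial factors, hidden directions are the only obstacle. Suppose an algorithm can tell $\cN(0,I)$ from every distribution with a noticeably non-Gaussian one-dimensional projection. We turn it, as a black box and with quasi-polynomial overhead, into a density estimator for all Gaussian mixtures. The weights, means and covariances are unrestricted, and the condition numbers may be exponentially large. The estimator is agnostic, with Hellinger error $O(\opt)+\eps$. It also certifies that no $k$-component mixture has noticeably higher likelihood, and for learning with this certificate we prove the converse reduction. Unconditionally, our method gives a quasi-polynomial time algorithm that list-decodes a Gaussian from an $\alpha$ fraction of inliers to relative Frobenius error $O(\log(1/\alpha))$. It follows that every mixture with quasi-polynomially bounded parameters can be learned in quasi-polynomial time to polylogarithmic KL divergence.
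\end{abstract}

\section{Introduction}

A $k$-component Gaussian mixture model ($k$-GMM) is a distribution $\sum_{i=1}^k w_i\cN(\mu_i,\Sigma_i)$ on $\R^d$. Its density can be estimated to error $\eps$ from $\poly(d,k,1/\eps)$ samples \cite{ABH+18}, but the running time of known algorithms for the general case is at least $d^{\Omega(k)}$ when $d\gg k$ \cite{MV10,BDJ+22}. Appendix~\ref{app:related} reviews further work.

The accepted explanation for this gap is the \emph{parallel pancakes} construction of \cite{DKS17}. Its components are thin along one unknown direction and standard Gaussian in all orthogonal directions. Distinguishing such a mixture from $\cN(0,I)$ has Statistical Query (SQ) complexity $d^{\Omega(k)}$, and is hard for all efficient algorithms if Learning with Errors (LWE) is hard \cite{BRST21,GVV22}.

A recent line of work asks what becomes possible once this example is excluded. For well-separated mixtures with a common covariance and weights at least $1/\poly(k)$, the dependence of the sample size on $d$ falls to $d^{O(\log k)}$ \cite{BS23,ABB+24}. For well-separated mixtures with zero means it falls to $\poly(d)$ \cite{ABB+24}. Diakonikolas, Kane, Karmalkar, Lee and Pittas \cite{DKK+25} showed that the first bound is tight for SQ algorithms, and gave a quasi-polynomial time test for pancakes whose weights are mostly equal. They asked how to pass from testing to learning, from collinear to general means, and from a common covariance to different covariances.

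These works share a starting point: under the hypothesis at hand, a non-Gaussian one-dimensional projection can be detected. The step from detection to learning has been taken separately for each hypothesis, at a cost that is triply exponential in $k$ in \cite{ABB+24}, or has been left open. It is not clear that the step can always be taken. A general mixture has $\Theta(kd^2)$ parameters, its components may have wildly different shapes, and two of them may be nearly disjoint although all their one-dimensional projections are close. As \cite{ABB+24} point out, our lower bounds come from essentially one family of examples. This leads to our main question:
\begin{center}
\emph{Is detecting one non-Gaussian direction the only obstacle to learning Gaussian mixtures?}
\end{center}
Theorem~\ref{thm:main} shows that it is, up to quasi-polynomial factors. Since the obstacle is believed to be real, we also ask:
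\begin{center}
\emph{How much of a mixture with different covariances can be learned\\ in quasi-polynomial time without overcoming it?}
\end{center}
Corollary~\ref{cor:uncond} shows that one can learn everything but a polylogarithmic number of bits per sample.

\subsection{Our Results}

The target of our reduction is the following decision problem.

\begin{problem}[Direction Detection]\label{prob:detect}
Given $\tau>0$ and i.i.d.\ samples from a distribution $D$ on $\R^d$, decide between:
\begin{itemize}[itemsep=0pt]
\item (Null Hypothesis) $D=\cN(0,I)$.
\item (Alternative Hypothesis) There are a unit vector $v$ and $t\in\R$ such that
\[\bigl|\Pr_{x\sim D}[v^\top x\le t]-\Pr_{z\sim\cN(0,1)}[z\le t]\bigr|\ge\tau .\]
\end{itemize}
A \emph{$\tau$-detector} is an algorithm that answers correctly with probability at least $2/3$.
\end{problem}

This is the pancakes testing problem of \cite{DKS17,DKK+25} with no promise on the coordinates orthogonal to $v$. Indeed, after adding a little noise, the projection on $v$ is a (possibly continuous) mixture of Gaussians of common variance that is still far from $\cN(0,1)$; see Lemma~\ref{lem:marginal}. A detector returns one bit. It need not find $v$, and it may behave arbitrarily outside the two hypotheses.

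Call $\cN(\mu,\Sigma)$ \emph{$b$-bounded} if $2^{-b}I\preceq\Sigma\preceq2^bI$ and $\|\mu\|^2\le2^b$. Thus $b$ plays the role of bit complexity. Let $\cG_{k,b}$ be the class of mixtures of at most $k$ such Gaussians, with arbitrary weights. We write $\qp(z)$ for $\exp(O(\log^{C}z))$, where $C$ is an absolute constant, and $\Hel(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance. The \emph{hypothesis} of a learner with running time $T'$ is a function $h:\R^d\to[0,e^{T'}]$ with $1-\eps\le\int h\le1$. It comes with programs that evaluate $h$ and sample from $h/\int h$ in expected time $T'$.

\begin{theorem}[Learning Reduces to Detection]\label{thm:main}
For all positive integers $d,k,b$ and $\eps\in(0,1/2)$ there is $\tau=1/\qp(dkb/\eps)$ with the following property. Suppose there is a $\tau$-detector on $\R^d$ that uses $n$ samples and time $T$. Then there is an algorithm that draws $\poly(n/\tau)$ samples from an arbitrary distribution $D$ on $\R^d$, runs in time $\poly(T/\tau)$, outputs a hypothesis $h$, and accepts or rejects. With probability at least $0.9$:
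\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item (Agnostic learning) $\Hel(D,h)\le15\inf_{p\in\cG_{k,b}}\Hel(D,p)+\eps$.
\item (Completeness) If $D\in\cG_{k,b}$, the algorithm accepts.
\item (Soundness) If the algorithm accepts, then $\E_{x\sim D}[\ln(p(x)/h(x))]\le\eps$ for every $p\in\cG_{k,b}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Converse]\label{thm:converse}
For every $\tau\in(0,1/2)$ there are $b=O(\log(1/\tau))$ and $\eps=\tau^{O(1)}$ such that the following holds. If a learner with running time $T$ achieves (b) and (c) for $\cG_{2,b}$ with probability $0.9$, then there is a $\tau$-detector with running time $\poly(T,d,1/\tau)$.
\end{theorem}

\paragraph{Remarks} If $D$ is a $k$-GMM, part (a) gives total variation error $O(\eps)$. Together, the theorems show that Problem~\ref{prob:detect} can be solved in quasi-polynomial time if and only if all Gaussian mixtures can be learned, with the guarantees (a)--(c), in quasi-polynomial time. Under standard subexponential LWE assumptions neither is possible, so Theorem~\ref{thm:main} is a completeness theorem. It preserves the dimension and applies at every running time. Any progress on one hidden direction transfers to all mixtures, and any hardness beyond quasi-polynomial time, for any family of mixtures, transfers to Problem~\ref{prob:detect}. Note that the converse uses the certificate. A learner without one detects exact pancakes \cite{DKS17,BRST21}, but we do not know whether it solves Problem~\ref{prob:detect}.

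\medskip
The main step is to locate a single component in the presence of arbitrary other data. We say that $D$ \emph{contains} a Gaussian $G$ \emph{with weight $\alpha$} if there is a measure $G'\le G$ of total mass at least $1/2$ with $\alpha G'\le D$. So an adversary may delete half of $G$ and add an overwhelming majority of outliers.

\begin{theorem}[List-Decoding a Gaussian]\label{thm:list}
Let $D$ contain a $b$-bounded Gaussian $G=\cN(\mu,\Sigma)$ with weight $\alpha\le1/2$. Each of the following can be done from samples with probability $1-\alpha/100$.
\begin{enumerate}[label=(\alph*)]
\item Given a $\tau$-detector with $\tau=1/\qp(db/\alpha)$, using $\poly(n/\tau)$ samples and $\poly(T/\tau)$ time, output $\qp(db/\alpha)$ Gaussians, all $O(b+\log(1/\alpha))$-bounded, such that one of them, $\Gamma$, has $\KL G\Gamma=O(\log(1/\alpha))$.
\item With no detector, in time $\qp(d2^b/\alpha)$, output a list containing some $\Gamma=\cN(m,S)$ with $\KL G\Gamma=O((b+\log d)\log^2(1/\alpha))$ and
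\[\|S^{-1/2}(\mu-m)\|+\|S^{-1/2}\Sigma S^{-1/2}-I\|_\fr=O(\log(1/\alpha)).\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Unconditional Consequences]\label{cor:uncond}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item From samples of any $p\in\cG_{k,b}$, one can compute in time $\qp(dk2^b)$ a Gaussian mixture $h$ such that $\KL ph\le\log^{O(1)}(dk2^{b+1})$ with probability $0.9$.
\item All guarantees of Theorem~\ref{thm:main} can be achieved with $\qp(dkb/\eps)$ samples in time $\qp(dkb/\eps)^{d}$.
\end{enumerate}
\end{corollary}

\paragraph{Remarks} Earlier algorithms for list-decodable covariance estimation take time $d^{\poly(1/\alpha)}$ \cite{IK22} or have relative Frobenius error $\poly(1/\alpha)$ \cite{DKL+23}. Theorem~\ref{thm:list}(b) lowers the latter error exponentially, at the price of quasi-polynomial time and list size. In Corollary~\ref{cor:uncond}(b), take $k,b,1/\eps\le\poly(d)$. The time is then $2^{\widetilde O(d)}$, whereas sample-efficient methods that enumerate covariance matrices take time $2^{\Omega(d^2)}$.

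\subsection{Overview of Techniques}

A detector compares data with a Gaussian, so we must supply the Gaussians to compare with. We call these \emph{frames}. The proof has three parts.

\paragraph{Learning inside a frame} A hybrid argument turns the detector into a weak distinguisher, as in the equivalence of learning and refutation \cite{Vad17,KL18}. We boost it on a likelihood objective until the residual has no large Fourier coefficient. At that point no Gaussian whatsoever can improve the likelihood. The reason is a one-sided approximation theorem (Proposition~\ref{prop:sandwich}): the truncated likelihood ratio of \emph{every} Gaussian with respect to the frame lies below a trigonometric polynomial of quasi-polynomial norm, with almost no excess mass. One-sidedness is what lets the data be arbitrary.

\paragraph{Improving a frame} Suppose a component $G$ is too far from the current frame. Then the estimated density ratio is large on much of $G$, which gives a function $f$ that distinguishes $G$ from the frame with constant advantage. This $f$ is unstructured, and it responds to other components and outliers as well. Nevertheless, the gradient and Hessian of a smoothing of $f$, evaluated at a \emph{random point}, yield with quasi-polynomially small probability a direction in parameter space that points towards $G$ (Lemma~\ref{lem:step}). The resulting gain does not depend on $d$. Hence polylogarithmically many such guesses suffice, although there are $\Theta(d^2)$ parameters.

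\paragraph{Finding a first frame} We add so much noise that all components look alike, then halve it repeatedly, improving the frames after each halving. Done directly, this multiplies the number of frames at each of $\Theta(b)$ levels. A greedy covering step keeps the list short, which allows exponentially large condition numbers.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\gamma=\cN(0,I)$ and $B_W=\{x:\|x\|\le W\}$. Gaussians are nondegenerate and are identified with their densities. For a signed measure $\nu$, we write $\nu(f)=\int f\dd\nu$. The letters $C,c$ denote positive absolute constants. Algorithms work in the real-number model, with elementary functions, eigendecompositions and Gaussian sampling. When a frame is fixed, we change coordinates affinely so that it equals $\gamma$. Containment with weight $\alpha$ is preserved when the same affine map, or the same added Gaussian noise, is applied to $D$ and $G$.

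\subsection{Probability Facts}
\begin{fact}[Hypercontractivity; Carbery--Wright \cite{CW01}]\label{fact:poly}
Let $P$ be a nonzero polynomial of degree at most $t$. Under any Gaussian, $\|P\|_r\le(r-1)^{t/2}\|P\|_2$ for $r\ge2$, and $\|P\|_2\le3^t\|P\|_1$. If $t=2$, then $\Pr[|P|\le\delta\|P\|_1]=O(\sqrt\delta)$.
\end{fact}

Let $\psi(\lambda)=\lambda-1-\ln\lambda$. If $G=\cN(\mu,\Sigma)$ and $\Sigma$ has eigenvalues $\lambda_j$, then
\begin{equation}\label{eq:formulas}
2\,\KL G\gamma=\|\mu\|^2+\sum_j\psi(\lambda_j),\qquad
\int\sqrt{G\gamma}=e^{-\frac14\mu^\top(I+\Sigma)^{-1}\mu}\prod_j\Bigl(\frac{2\sqrt{\lambda_j}}{1+\lambda_j}\Bigr)^{1/2}.
\end{equation}
The next four lemmas are elementary and are proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:kl}
Let $G=\cN(\mu,\Sigma)$ and $\KL G\gamma\le\Phi$, where $\Phi\ge1$. Then:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\|\mu\|^2\le2\Phi$, $\|\Sigma-I\|_\fr=O(\Phi)$ and $\Sigma\succeq e^{-2\Phi-1}I$.
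\item $\Pr_G[\ln(G/\gamma)>Ct\Phi]\le e^{-t}$ for all $t\ge2$.
\item If $G(A)\ge\beta$, then $\gamma(A)\ge e^{-2\Phi/\beta}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Removing Noise]\label{lem:deconv}
If $\Sigma,S\succeq2sI$ with $s\ge0$, then
\[\KL{\cN(\mu,\Sigma-sI)}{\cN(m,S-sI)}\le4\,\KL{\cN(\mu,\Sigma)}{\cN(m,S)}.\]
\end{lemma}

\begin{lemma}\label{lem:marginal}
(i) If $D$ does not satisfy the alternative of Problem~\ref{prob:detect}, then $|(D-\gamma)(e^{i\xi^\top x})|\le6(1+\|\xi\|)\sqrt\tau$ for all $\xi$.
(ii) If $z$ is at Kolmogorov distance at least $\tau$ from $\cN(0,1)$, $g\sim\cN(0,1)$ is independent of $z$, and $\sigma=c\tau^2$, then $\sqrt{1-\sigma^2}z+\sigma g$ is at distance at least $\tau/2$.
\end{lemma}

\subsection{Trigonometric Polynomials}
For $F(x)=\sum_jc_je^{i\xi_j^\top x}$ with distinct $\xi_j\in\R^d$, let $\|F\|_\star=\sum_j|c_j|(1+\|\xi_j\|)$. This version of Barron's norm \cite{Bar93} is rotation invariant and submultiplicative.

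\begin{lemma}\label{lem:trig}
Let $A,W\ge2$ and $\eta\le1/2$. Let $\varphi:\R^r\to\R$ be bounded by $A$ and $A$-Lipschitz on the ball of radius $W$. Let $P$ be a polynomial on $\R^d$ of degree at most $t$ with coefficients bounded by $A$. Then $\varphi(x_1,\dots,x_r)P(x)$ is uniformly within $\eta$, on $B_W$, of a real trigonometric polynomial $F$ with $\|F\|_\star\le(AdW/\eta)^{\poly(r,t)}$.
\end{lemma}

\section{Learning Inside a Frame}\label{sec:local}

This section proves the following proposition. The function $u$ should be thought of as an estimate of $D/\gamma$ on the region $R$. Up to truncation, \eqref{eq:S2} is the first-order optimality condition for maximum likelihood over all Gaussian mixtures \cite{Lin83}.

\begin{proposition}\label{prop:local}
Let $K,L,W\ge2$ and $\eta\le1/2$. Suppose we have samples from any distribution $D$, a membership test for a set $R\subseteq B_W$, and a $\tau$-detector with $\tau=1/\qp(dKW/\eta)$. With $\poly(nL/\tau)$ samples and $\poly(TL/\tau)$ time, we can construct $u:\R^d\to[\eta,L]$ such that, with probability $1-\eta$,
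\begin{align}
\int_Ru\dd\gamma&\le D(R)+2\eta,\label{eq:S1}\\
\int_R\Bigl(\frac1u-\frac1L\Bigr)\min\Bigl(\frac G\gamma,K\Bigr)\dd D&\le G(R)+2\eta\quad\text{for every Gaussian }G.\label{eq:S2}
\end{align}
With no detector, for any $t\ge1$, we can achieve in time $(dtW)^{O(t)}\poly(L/\eta)$ both \eqref{eq:S1} and
\begin{equation}\label{eq:S3}
\int_R\Bigl(\frac1u-\frac1L\Bigr)P\dd D\le2\quad\text{for every polynomial $P\ge0$ with $\deg P\le t$ and $\E_\gamma P\le1$.}
\end{equation}
\end{proposition}

The proof rests on a structural fact, proved in Section~\ref{sec:sandwich}.

\begin{proposition}[One-Sided Approximation]\label{prop:sandwich}
Let $K,W\ge2$ and $\eta\le1/2$. For every Gaussian $G$ on $\R^d$ there is a real trigonometric polynomial $F$ such that
\[\|F\|_\star\le\qp(dKW/\eta),\qquad F\ge\min(G/\gamma,K)\text{ on }B_W,\qquad\int_{B_W}(F-G/\gamma)_+\dd\gamma\le\eta.\]
\end{proposition}

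\subsection{Proof of Proposition~\ref{prop:local}}

\paragraph{The objective} For $y\in\R$, let $\bar y$ be the nearest point of $[\eta,L]$. Define $\rho(y)=1/\bar y-1/L\in[0,1/\eta]$ and $\chi(y)=\min(1,\max(0,y/\eta))$. We maintain a function $z:\R^d\to\R$, initially zero, and set $u=\bar z$. Let
\[\Psi(z)=\int_R\int_0^{z(x)}\rho(y)\dd y\dd D(x)-\int_R\int_0^{z(x)}\chi(y)\dd y\dd\gamma(x),\qquad
\nu=\one_R\bigl(\rho(z)D-\chi(z)\gamma\bigr).\]
Then $\Psi(0)=0$ and $\Psi\le1+\ln(L/\eta)$. Both $\rho$ and $\chi$ are $\eta^{-2}$-Lipschitz, so for $|g|\le1$,
\begin{equation}\label{eq:smooth}
\Psi(z+\beta g)\ge\Psi(z)+\beta\nu(g)-\beta^2/\eta^2 .
\end{equation}

\paragraph{Calling the detector} Consider the following sampler. With probability $1/2$, draw $x\sim D$ and keep it with probability $\eta\one_R(x)\rho(z(x))$. Otherwise draw $x\sim\gamma$ and keep it with probability $1-\eta\one_R(x)\chi(z(x))$. If $x$ is not kept, output a fresh sample of $\gamma$. The output has law
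\[D'=\gamma+\tfrac\eta2\bigl(\nu-\nu(1)\gamma\bigr).\]
Choose $j\in\{1,\dots,n\}$ uniformly. Fix the detector's coins, fill its first $j-1$ inputs from $D'$, and fill its last $n-j$ inputs from $\gamma$. Let $g(x)\in\{0,1\}$ indicate that it answers ``alternative'' when input $j$ is $x$. If $D'$ satisfies the alternative, telescoping gives $\E[(D'-\gamma)(g)]\ge1/(3n)$. Hence $(D'-\gamma)(g)\ge1/(6n)$ with probability at least $1/(6n)$.

\paragraph{The iteration} Let $\theta=\min(1/(6n),\tau,\eta/L)$. In each round, the candidates are $1$, $u/L$, and $O(n\log(1/\theta))$ independent functions $g$ as above. Estimate $\nu(g)$ within $\theta/4$ for each candidate, using fresh samples. If some estimate has magnitude at least $3\theta/4$, add $\pm(\theta\eta^2/4)g$ to $z$, with the sign of the estimate. Otherwise stop. By \eqref{eq:smooth}, each update raises $\Psi$ by at least $\theta^2\eta^2/16$, so there are $\poly(1/\theta)$ rounds. Evaluating $z$ at a point takes at most one run of the detector per round. With probability $1-\eta$, all estimates are accurate, and a candidate with $(D'-\gamma)(g)\ge1/(6n)$ is drawn whenever $D'$ satisfies the alternative.

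\paragraph{Termination} At the end, $|\nu(g)|<\theta$ for every candidate. Since $u=\eta$ wherever $\chi(z)<1$, and $\rho(z)u\le1$, the candidate $u/L$ gives
\[\int_Ru\dd\gamma\le\eta+\int_R\chi(z)u\dd\gamma\le\eta+D(R)+L\theta .\]
This proves \eqref{eq:S1}. Next, every candidate has $(D'-\gamma)(g)<\eta\theta<1/(6n)$, so $D'$ does not satisfy the alternative. By Lemma~\ref{lem:marginal}(i), $|\nu(F)|\le13\sqrt\tau\|F\|_\star/\eta$ for all trigonometric polynomials $F$. Choose $\tau$ so that this is at most $\eta$ for those of Proposition~\ref{prop:sandwich}. They are nonnegative on $R$, so
\[\int_R\rho(z)\min(G/\gamma,K)\dd D\le\int_R\rho(z)F\dd D\le\int_RF\dd\gamma+\eta\le G(R)+2\eta .\]

For \eqref{eq:S3}, replace the detector's candidates by the monomials of degree at most $t$ divided by $W^t$, and take $\theta=\min(\eta/L,(dtW)^{-Ct})$. These candidates are bounded by $1$ on $R$, which is all that \eqref{eq:smooth} needs. A polynomial $P$ as in \eqref{eq:S3} has $\|P\|_2\le3^t$, so its coefficients have absolute sum $(2dt)^{O(t)}$. Thus $\nu(P)\le1$, and \eqref{eq:S3} follows. \qed

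\subsection{Proof of Proposition~\ref{prop:sandwich}}\label{sec:sandwich}

Let $\ell=\ln(dKW/\eta)$; expectations are under $\gamma$. Rotate so that $\Sigma$ is diagonal, with entries $\lambda_1\le\dots\le\lambda_d$. Then $G/\gamma=e^Q$, where $Q=\sum_jQ_j$ and
\[Q_j=-\tfrac12\ln\lambda_j+\tfrac12x_j^2-(x_j-\mu_j)^2/(2\lambda_j).\]
We construct $F_0$ with $F_0\ge\min(e^Q,K)$ on $B_W$ and $\E(F_0-e^Q)_+=O(\eta)$. It will be a sum of at most two functions as in Lemma~\ref{lem:trig}, with $r,t,\ln A\le\poly(\ell)$. Approximating $F_0$ within $\eta$, adding $\eta$, and rescaling $\eta$ then gives $F$.

\paragraph{Case 1: a very thin direction} Suppose $\lambda_1\le e^{-C\ell}$. If $x\in B_W$ and $e^{Q(x)}\ge\eta$, then
\[(x_1-\mu_1)^2\le\lambda_1\bigl(d\ln(1/\lambda_1)+W^2+2\ell\bigr)\le(\eta/K)^2\]
for large $C$. Let $\varphi$ be piecewise linear, equal to $1$ within $\eta/K$ of $\mu_1$ and to $0$ beyond $2\eta/K$. Then $F_0=\eta+K\varphi(x_1)$ works, since $\E F_0=O(\eta)$.

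\medskip
From now on, all $\lambda_j>e^{-C\ell}$. Put $\delta_j=-\E Q_j=\frac12(\psi(1/\lambda_j)+\mu_j^2/\lambda_j)$ and $s=\sum_j\min(\delta_j,1)$. We can write
\begin{equation}\label{eq:tame}
Q_j=-\delta_j+a_j(x_j^2-1)+a_j'x_j,\qquad a_j=\tfrac12(1-1/\lambda_j),\quad a_j'=\mu_j/\lambda_j .
\end{equation}
If $\delta_j\le1$, then $\lambda_j=\Theta(1)$ and $a_j^2+(a_j')^2=O(\delta_j)$.

\paragraph{Case 2: many directions differ} Suppose $s\ge C'\ell^4$. We bound $Q$ from above by a quadratic of small variance. If $\delta_j\le1$, let $A_j=Q_j$. Otherwise write $Q_j=c_j+x_j^2/2-N_j$, where $c_j=\max(0,-\frac12\ln\lambda_j)=O(\ell)$ and $N_j$ is a nonnegative quadratic with $\E N_j=c_j+\frac12+\delta_j$. Let
\[A_j=c_j+\frac{x_j^2}2-\frac{c_j+3/2}{\E N_j}N_j\ \ge\ Q_j .\]
Then $\E A_j=-1$, and $\|A_j\|_2=O(\ell)$ because $\|N_j\|_2\le9\,\E N_j$. So $A=\sum_jA_j\ge Q$ has mean $-s$ and variance $O(\ell^2s)$. Wherever $e^Q\ge\eta$, we have $A+s\ge s-\ell\ge s/2$. Take $t=\lceil\ell\rceil$ and $F_0=\eta+K(2(A+s)/s)^{2t}$. By hypercontractivity, $\E F_0\le\eta+K\cdot O(t\ell/\sqrt s)^{2t}\le2\eta$ for large $C'$.

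\paragraph{Case 3: few directions differ} Suppose $s<C'\ell^4$. Let $J=\{j:\delta_j>c_0\}$, where the constant $c_0\le1$ is small enough that $|a_j|\le1/8$ for $j\notin J$. Then $|J|=O(\ell^4)$. Split $Q=Q_J+Q_0$ into the sums over $J$ and its complement. These are independent, and $\E e^{Q_J}=1$. By \eqref{eq:tame} and the Gaussian moment generating function, $\E e^{2|Q_0|}\le e^{O(\ell^4)}$.

Choose an even integer $m=O(\ell^4)$ with $Ke^{-m}\E e^{2|Q_0|}\le\eta$. Let $E$ be the Taylor polynomial of $e^y$ of degree $10m$. It is positive on $\R$, having even degree, and $|E(y)-e^y|\le2^{-10m}e^{2|y|}$. In particular, this error is at most $e^{-m}\le\eta$ for $|y|\le y_0:=em$. Define
\[\varphi=\min(e^{Q_J},Ke^{y_0}),\qquad F_0=\varphi\cdot(E(Q_0)+\eta)+K(Q_0/y_0)^m .\]
If $|Q_0|\le y_0$, then $F_0\ge\varphi e^{Q_0}\ge\min(e^Q,K)$. Otherwise $F_0\ge K$. Using $\varphi\le e^{Q_J}$, independence, and $(y/y_0)^m\le e^{-m}e^{|y|}$, we get
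\[\E(F_0-e^Q)_+\le\E|E(Q_0)+\eta-e^{Q_0}|+Ke^{-m}\E e^{|Q_0|}\le3\eta .\]
It remains to bound the Lipschitz constant of $\varphi$. Let $N=\sum_{j\in J}(x_j-\mu_j)^2/(2\lambda_j)$ and $U=W^2+C\ell|J|$. On the ball, $Q_J\le U-N$ and $\|\nabla Q_J\|\le W+e^{C\ell}\sqrt{2N}$. Treating $N\le U$ and $N>U$ separately gives $\varphi\sqrt N\le Ke^{y_0}\sqrt U$. Hence $\|\nabla\varphi\|\le\varphi\|\nabla Q_J\|\le e^{\poly(\ell)}$ almost everywhere. \qed

\section{Finding the Frames}\label{sec:frames}

This section proves Theorem~\ref{thm:list}. Throughout, $D$ contains $G=\cN(\mu,\Sigma)$ with weight $\alpha$, and we treat the settings with and without a detector together. In coordinates where a frame is $\gamma$, let
\[M=\Sigma+\mu\mu^\top-I,\qquad\zeta^2=\|\mu\|^2+\tfrac12\|M\|_\fr^2 .\]
Let $C_1$ be a large constant. The frame is \emph{settled} for $G$ if $\KL G\gamma\le C_1\ln(1/\alpha)$, in the setting with a detector, or if $\zeta\le C_1\ln(1/\alpha)$, in the setting without. We say $G$ is \emph{$\kappa$-close} to the frame if $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\|\mu\|^2\le\kappa$.

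\begin{proposition}\label{prop:anneal}
Let $\kappa\ge2$. Put $\Phi_0=C_1\ln(1/\alpha)$ with a detector, and $\Phi_0=C\ln^2(1/\alpha)\ln(d\kappa)$ without. There is a procedure that, given a frame to which $G$ is $\kappa$-close, outputs with probability at least $1/\qp(d\kappa/\alpha)$ a settled frame $\Gamma$ with $\KL G\Gamma\le\Phi_0$. With a detector of accuracy $1/\qp(d/\alpha)$, it takes $\poly(n)\qp(d\kappa/\alpha)$ samples and $\poly(T)\qp(d\kappa/\alpha)$ time. Without one, it takes time $\qp(d\kappa/\alpha)$.
\end{proposition}

\subsection{Improving a Frame}

\begin{lemma}\label{lem:test}
Suppose $\gamma$ is not settled for $G$ and $\KL G\gamma\le\Phi$, where $\Phi\ge1$ is known. One call to Proposition~\ref{prop:local} yields, with probability $1/2$, a function $f:\R^d\to\{0,1\}$ with $\E_Gf-\E_\gamma f\ge1/3$.
\end{lemma}

\begin{proof}
Take $R=B_W$ with $W^2=Cd\Phi$, so that $G(R)\ge0.99$ by Lemma~\ref{lem:kl}(i). Take $L=200$, $\eta=1/2$ and $K=40000/\alpha$. Let $f$ be the indicator of $\{x\in R:u(x)\ge100\}$. By \eqref{eq:S1}, $\E_\gamma f\le0.02$. We claim there is a function $P\ge0$ with
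\begin{equation}\label{eq:witness}
\int_R(1/u-1/L)P\dd D\le2\qquad\text{and}\qquad\Pr_G[P\ge K]\ge0.98 .
\end{equation}

With a detector, take $P=\min(G/\gamma,K)$ and use \eqref{eq:S2}. The quadratic $Q=\ln(G/\gamma)$ has $\Pr_G[Q\le-\ln K]\le1/K$. Also $\E_GQ\ge C_1\ln(1/\alpha)$, so $\Pr_G[|Q|\le\ln K]\le0.01$ by Fact~\ref{fact:poly}.

Without a detector, let $A=\mu^\top x+\frac12(x^\top Mx-\mathrm{tr}\,M)$. Then $\E_\gamma A^2=\E_GA=\zeta^2$. Take $t=\lceil\ln K\rceil$ and $P=(A/(2t\zeta))^{2t}$. By Fact~\ref{fact:poly}, $\E_\gamma P\le1$, so \eqref{eq:S3} applies with degree $4t$. By the same fact, $|A|\ge c\zeta^2$ with $G$-probability $0.99$, and then $P\ge K$ for large $C_1$.

On $R\cap\{f=0\}$ we have $1/u-1/L\ge1/200$. Since $D\ge\alpha G'$, \eqref{eq:witness} gives $G'(R\cap\{f=0,P\ge K\})\le0.01$. Hence $\E_Gf\ge0.5-0.01-0.01-0.02$.
\end{proof}

The next lemma assumes nothing about $f$ beyond its advantage.

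\begin{lemma}[From a Distinguisher to a Better Frame]\label{lem:step}
There is a procedure that takes $\Phi\ge1$ and query access to $f:\R^d\to[0,1]$, uses $\poly(d,\Phi)$ time and queries, and outputs a Gaussian $\Gamma$. For every Gaussian $G$ with $\KL G\gamma\le\Phi$ and $\E_Gf-\E_\gamma f\ge1/3$,
\[\Pr\bigl[\KL G\Gamma\le\KL G\gamma-c\Phi^{-3}\bigr]\ge e^{-O(\Phi^3)}/d .\]
\end{lemma}

\begin{proof}
Let $\lambda_0=e^{-2\Phi-1}$. Choose $\sigma^2$ uniformly among the $O(\Phi)$ powers of $1/2$ in $[\lambda_0/4,1/2]$, and draw $z\sim\cN(0,(1-\sigma^2)I)$. With $g\sim\gamma$, define
\[a(z)=\E[f(z+\sigma g)g],\qquad B(z)=\tfrac12\E[f(z+\sigma g)(gg^\top-I)].\]
By Cauchy--Schwarz, $\|a\|\le1$ and $\|B\|_\fr\le1$. By sampling, compute $\hat a$ and a symmetric $\hat B$ that obey the same bounds and have error at most $c\Phi^{-2}$ with probability $1/2$. Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $\hat B$. Choose $P$ uniformly among the $2d+4$ polynomials
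\[\pm\hat a^\top x,\qquad\pm x^\top\hat Bx,\qquad\pm e_j^\top x .\]
Output $\Gamma\propto e^{\beta P}\gamma$, with $\beta\le1/4$ fixed below.

\paragraph{A good point} Let $\Delta=\Sigma-I$ and $G_s=\cN((1-s)\mu,I+(1-s)\Delta)$ for $s\in[0,1]$. By \eqref{eq:formulas}, $\KL{G_s}\gamma\le\Phi$. By Lemma~\ref{lem:kl}(i), the covariance of $G_s$ is at least $\max(s,\lambda_0)I$. Let $\sigma_s^2$ be the largest power of $1/2$ not exceeding $\frac12\max(s,\lambda_0)$. Then $\int_0^1\sigma_s^{-2}\dd s\le16\Phi$. Since $G_0=G$ and $G_1=\gamma$, some $s$ satisfies
\[-\sigma_s^2\,\frac{\mathrm d}{\mathrm ds}\E_{G_s}f\ge\frac1{48\Phi}.\]
Condition on $\sigma=\sigma_s$. Write $G_s=\widetilde G*\cN(0,\sigma^2I)$ and $F=f*\cN(0,\sigma^2I)$, so that $\nabla F=a/\sigma$ and $\frac12\nabla^2F=B/\sigma^2$. Differentiating a Gaussian expectation in its mean and covariance gives $-\frac{\mathrm d}{\mathrm ds}\E_{G_s}f=\E_{\widetilde G}[\mu^\top\nabla F+\frac12\langle\Delta,\nabla^2F\rangle]$. Therefore
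\[\E_{z\sim\widetilde G}X(z)\ge\frac1{48\Phi},\qquad\text{where }X(z)=\sigma\mu^\top a(z)+\langle\Delta,B(z)\rangle .\]
Since $|X|=O(\Phi)$, the event $X\ge1/(96\Phi)$ has $\widetilde G$-probability $\Omega(\Phi^{-2})$. Lemma~\ref{lem:deconv} gives $\KL{\widetilde G}{\cN(0,(1-\sigma^2)I)}\le4\Phi$. So by Lemma~\ref{lem:kl}(iii), our point $z$ lies in this event with probability $e^{-O(\Phi^3)}$.

\paragraph{A good direction} For such $z$ and accurate estimates,
\[\sigma\mu^\top\hat a+(G-\gamma)(x^\top\hat Bx)-\mu^\top\hat B\mu=\sigma\mu^\top\hat a+\langle\Delta,\hat B\rangle\ge\frac1{100\Phi}.\]
Moreover $|\mu^\top\hat B\mu|\le\|\mu\|\max_j|e_j^\top\mu|$ and $\|\mu\|\le\sqrt{2\Phi}$. Hence one of the $2d+4$ choices has $(G-\gamma)(P)\ge\theta:=\Phi^{-3/2}/500$. For each choice and $\beta\le1/4$, the tilt $\Gamma$ is a Gaussian and $\ln\E_\gamma e^{\beta P}\le\beta\E_\gamma P+2\beta^2$. With $\beta=\theta/4$, the good choice gives
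\[\KL G\Gamma=\KL G\gamma-\beta\E_GP+\ln\E_\gamma e^{\beta P}\le\KL G\gamma-\theta^2/8.\qedhere\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:anneal}}

Take coordinates in which the given frame is $\gamma$. Let $s_j=2^{-j}d\kappa$ for $0\le j\le J$, where $J$ is least with $s_J\le1/(d\kappa)$, and let $s_{J+1}=0$. At level $j$ we add noise $\cN(0,s_jI)$ to the data. The result contains $G^j=\cN(\mu,\Sigma+s_jI)$ with weight $\alpha$.

\paragraph{Clipping} To \emph{clip} a frame $\cN(m,S)$ at level $j$, work in an eigenbasis of $S$. First project each $m_i$ onto $[-\sqrt\kappa,\sqrt\kappa]$, then each $S_{ii}$ onto $[s_j,6d\kappa]$. Up to an additive constant, twice the divergence from $G^j$ is $\sum_i(v_i/S_{ii}+\ln S_{ii})$, where $v_i=\Sigma_{ii}+s_j+(\mu_i-m_i)^2$. The first projection does not increase $v_i$ and leaves it in $[s_j,6d\kappa]$. The second moves $S_{ii}$ towards $v_i$. So clipping never increases the divergence.

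A clipped frame that is settled for $G^j$ has divergence at most $\Phi_0$. With a detector, this is the definition. Without one, pass to the frame's coordinates and let $(\mu,\Sigma)$ denote the parameters of $G^j$ there. The matrix $\Sigma-I\succ-I$ is $M$ minus a positive semidefinite matrix of rank at most one, so eigenvalue interlacing gives
\begin{equation}\label{eq:interlace}
\|\Sigma-I\|_\fr^2\le2\|M\|_\fr^2+1\le4\zeta^2+1 .
\end{equation}
Clipping ensures $\Sigma\succeq I/(6d\kappa^2)$, and in this range $\psi(\lambda)=O((\lambda-1)^2\ln(d\kappa))$. The claim follows from \eqref{eq:formulas}.

\paragraph{One level} Let $\Phi=4\Phi_0$, and suppose the level starts with divergence at most $\Phi$. Clip the frame and perform $C\Phi^4$ rounds. In each round, do nothing with probability $1/2$; otherwise apply Lemmas~\ref{lem:test} and~\ref{lem:step} and clip. Call a round successful if it leaves a settled frame unchanged, or lowers the divergence of an unsettled frame by $c\Phi^{-3}$. Given that all earlier rounds were successful, a round succeeds with probability $e^{-O(\Phi^3)}/d$. Since the divergence is nonnegative, $C\Phi^4$ successful rounds end in a settled frame.

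\paragraph{Changing levels} Level $0$ starts from $\cN(0,s_0I)$, which has divergence at most $1$. Suppose level $j$ ends with a settled frame $\cN(m,S)$. If $j<J$, then $S\succeq2s_{j+1}I$, and we start the next level from $\cN(m,S-s_{j+1}I)$. Its divergence is at most $\Phi$ by Lemma~\ref{lem:deconv}. If $j=J$, we keep the frame. Its divergence grows by at most $\frac12\ln\det(I+s_J\Sigma^{-1})\le\frac12$.

There are $O(\Phi^4\log(d\kappa))$ rounds in total, so all succeed with probability $1/\qp(d\kappa/\alpha)$. \qed

\subsection{Proof of Theorem~\ref{thm:list}}

For part (b), $G$ is $2^b$-close to $\gamma$. Repeat Proposition~\ref{prop:anneal} $\qp(d2^b/\alpha)$ times, and apply \eqref{eq:interlace} to a settled output.

For part (a), let $\Phi_0=C_1\ln(1/\alpha)$. Let $t_j=2^{b-j}$ for $0\le j\le2b$, and $t_{2b+1}=0$. Let $D_j$ and $G_j$ be $D$ and $G$ convolved with $\cN(0,t_jI)$. For a suitable $\kappa=\poly(db/\alpha)$, we maintain at stage $j$ a list of $\poly(db/\alpha)$ frames such that $G_j$ is $\kappa$-close to one of them. At stage $0$, the single frame $\cN(0,2^bI)$ suffices.

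At stage $j$, run Proposition~\ref{prop:anneal} on $D_j$, $\qp(db/\alpha)$ times from each frame, and collect the outputs in $\cL$. Except with probability $c\alpha/b$, some $\Gamma^*\in\cL$ has $\KL{G_j}{\Gamma^*}\le\Phi_0$. By Lemma~\ref{lem:kl}(i), $\Gamma^*$ is $C(b+\Phi_0)$-bounded, so we discard the members that are not. At the last stage, output $\cL$. At earlier stages we prune it as follows.

Let $U=C'd(b+\Phi_0)$, with $C'$ large enough that all densities in $\cL$ are at most $e^U$. Start with $\cP=\emptyset$, and write $\pi(x)=\max(e^{-U},\max_{\Gamma\in\cP}\Gamma(x))$. Estimate $\Pr_{D_j}[\Gamma\ge e\pi]$ within $\alpha/16$ for every $\Gamma\in\cL$. If some estimate is at least $\alpha/8$, add that $\Gamma$ to $\cP$ and repeat. Each addition raises $\E_{D_j}\ln\pi\in[-U,U]$ by at least $\alpha/16$. So $|\cP|\le32U/\alpha$, regardless of $|\cL|$.

At the end, $\Pr_{D_j}[\Gamma^*\ge e\pi]\le3\alpha/16$. By containment, $\Pr_{G_j}[\Gamma^*<e\pi]\ge5/16$. By Lemma~\ref{lem:kl}(ii), there is $V=e^{O(\Phi_0)}$ with $\Pr_{G_j}[\Gamma^*<G_j/V]\le1/20$. For large $C'$, also $\Pr_{G_j}[G_j/V\le e^{1-U}]\le1/20$. Thus, with $G_j$-probability at least $1/5$, we have $\pi>G_j/(eV)>e^{-U}$. It follows that a single $\Gamma\in\cP$ exceeds $G_j/(eV)$ with $G_j$-probability at least $1/(5|\cP|)$, and so
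\[\int\sqrt{G_j\Gamma}\ge\frac1{5|\cP|\sqrt{eV}}=\frac1{\poly(db/\alpha)} .\]
By \eqref{eq:formulas}, $G_j$ is $\poly(db/\alpha)$-close to $\Gamma$. This bound does not depend on $\kappa$, so we may define $\kappa$ to be twice its value. The covariances of $G_j$ and $G_{j+1}$ are within a factor of two, so $G_{j+1}$ is $\kappa$-close to $\Gamma$. We pass $\cP$ to the next stage. A union bound over the stages and the estimates completes the proof. \qed

\section{The General Case}\label{sec:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The algorithm} Let $\delta=c\eps^2/(db)$, $\alpha=\delta/k$ and $\Phi_0=C_1\ln(1/\alpha)$. Obtain frames $\Gamma_1,\dots,\Gamma_N$ from Theorem~\ref{thm:list}(a). Set
\[W^2=Cd\Phi_0/\delta,\qquad K_0=e^{C\Phi_0\ln(1/\delta)},\qquad L=K_0/\delta^2,\qquad K=kL/\delta,\qquad\eta=\delta/N .\]
Given $x$, consider the frames whose mean is within Mahalanobis distance $W$ of $x$. If there are any, assign $x$ to the one with the largest density at $x$, breaking ties by index. This defines disjoint sets $R_1,\dots,R_N$. Apply Proposition~\ref{prop:local} in each frame $\Gamma_a$ with the set $R_a$, obtaining $u_a$. On $R_a$, put $q=\Gamma_a$, $u=u_a$ and $g=qu$. Outside $R=\bigcup_aR_a$, put $q=g=0$. Summing \eqref{eq:S1} and \eqref{eq:S2} gives
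\begin{equation}\label{eq:global}
\int g\le1+2\delta,\qquad\int_R\Bigl(\frac1u-\frac1L\Bigr)\min\Bigl(\frac Gq,K\Bigr)\dd D\le1+2\delta\quad\text{for every Gaussian }G.
\end{equation}
Let $\Gamma_0=\cN(0,2^{b+1}I)$; every $b$-bounded $G$ satisfies $\ln(G/\Gamma_0)\le O(db)$ pointwise. Put $h_0=g+\delta\Gamma_0$ and $Z=\int h_0\in[\delta,1+3\delta]$. Since $h_0\le L\sum_{a\ge0}\Gamma_a$, rejection sampling lets us sample from $h_0/Z$ and find $\hat Z\in[Z,(1+\delta)Z]$. Output $h=h_0/\hat Z$.

Finally, let $A=\{x\in R:u(x)\le\delta L\}$. Estimate $D(A)$ within $\delta$, and accept if the estimate is at least $1-5\delta$. All parameters are at most $\qp(dkb/\eps)$, which gives the stated resource bounds after decreasing $\tau$ if necessary. The total failure probability, including a union bound over the $k$ components below, is less than $0.1$.

\paragraph{Agnostic learning} Fix $p=\sum_iw_iG_i\in\cG_{k,b}$ such that $\omega=\Hel(D,p)$ is within $\delta$ of the infimum. Let $\phi$ be the density of the absolutely continuous part of $D$, and $r=\min(1,\phi/p)$. Call $i$ \emph{heavy} if $w_i\ge\alpha$ and $\E_{G_i}r\ge1/2$. Since $w_irG_i\le D$, the distribution $D$ contains each heavy component with weight $\alpha$. By Jensen's inequality,
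\[\omega^2\ge\sum_iw_i\E_{G_i}(1-\sqrt r)^2\ge\frac1{12}\sum_{i:\,\E_{G_i}r<1/2}w_i .\]
Each heavy $G_i$ has a frame at divergence at most $\Phi_0$. By Lemma~\ref{lem:kl} and the choice of $W$ and $K_0$, we get $\Pr_{G_i}[G_i\le K_0q]\ge1-\delta$. Thus $p'=\sum_{i\text{ heavy}}w_iG_i\one[G_i\le K_0q]$ satisfies
\begin{equation}\label{eq:covered}
p'\le\min(p,K_0q),\qquad\Hel(p,p')^2\le1-\int p'\le12\omega^2+2\delta .
\end{equation}
Averaging \eqref{eq:global} over the heavy components gives $\int(p'/h_0)\dd D\le1+2\delta+K_0/L\le1+3\delta$. Let $m=\sqrt{\phi p'}$. Then
\[\Hel(m,h_0)^2\le\int\frac{(m-h_0)^2}{h_0}\le2+6\delta-2\int m=\Hel(D,p')^2+\Bigl(1-\int p'\Bigr)+6\delta .\]
Also $\Hel(D,m)\le\Hel(D,p')$, since $m$ lies between $\phi$ and $p'$. By \eqref{eq:covered}, $\Hel(D,p')\le(1+\sqrt{12})\omega+\sqrt{2\delta}$. Altogether, $\Hel(D,h_0)\le10.2\,\omega+O(\sqrt\delta)$. Normalizing $\sqrt{h_0}$ increases its distance to the unit vector $\sqrt D$ by a factor of at most $\sqrt2$, because the angle between them is at most $\pi/2$. Hence $\Hel(D,h)\le15\omega+O(\sqrt\delta)$, proving (a).

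\paragraph{Completeness} If $D\in\cG_{k,b}$, take $p=D$. By \eqref{eq:global} and \eqref{eq:covered},
\[1-D(A)\le2\delta+K_0\int_{R\setminus A}q\le2\delta+\frac{K_0(1+2\delta)}{\delta L}\le4\delta ,\]
so the algorithm accepts.

\paragraph{Soundness} If the algorithm accepts, then $D(A)\ge1-6\delta$. On $A$ we have $1/u-1/L\ge(1-\delta)/u$. So \eqref{eq:global} gives $\int_A\min(G/g,k/\delta)\dd D\le1+4\delta$ for every Gaussian $G$. Given any $p=\sum_iw_iG_i\in\cG_{k,b}$, remove from $A$ the $k$ sets $\{G_i/g>k/\delta\}$. Each removal costs $D$-mass at most $2\delta/k$. The remaining set $A'$ has $D(A')\ge1-8\delta$ and $\int_{A'}(p/h_0)\dd D\le1+4\delta$. Since $\ln y\le y-1$, we get $\int_{A'}\ln(p/h_0)\dd D\le12\delta$. Everywhere, $\ln(p/h_0)\le O(db)+\ln(1/\delta)$, and $\ln\hat Z\le4\delta$. Thus $\E_D\ln(p/h)\le O(\delta(db+\ln(1/\delta)))\le\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

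\begin{lemma}\label{lem:onepancake}
If $D$ satisfies the alternative of Problem~\ref{prob:detect} with $\tau\le1/2$, there is $p\in\cG_{2,O(\log(1/\tau))}$ with $\E_D\ln(p/\gamma)\ge\tau^{O(1)}$.
\end{lemma}

\begin{proof}
Let $z=v^\top x$. We take $p=(1-\theta)\gamma+\theta G$, where $G$ is standard orthogonally to $v$, so that $G/\gamma$ is a function $r(z)$. Let $z_0=C\sqrt{\ln(1/\tau)}$.

Suppose first that $\Pr_D[|z|\ge z_0]\ge\tau/8$. Let $G$ have marginal $\cN(0,2)$ along $v$, and let $\theta=\tau/32$. Then $\ln(p/\gamma)\ge1$ when $|z|\ge z_0$, and $\ln(p/\gamma)\ge-2\theta$ everywhere. The expectation is at least $\tau/16$.

Otherwise, let $\sigma=c\tau^2$ and $\rho=\sqrt{1-\sigma^2}$, and let $\pi$ be the density of $\rho z+\sigma g$. By Lemma~\ref{lem:marginal}(ii), $\pi$ exceeds $\cN(0,1)$ by mass $\tau/2$ on some half-line. It has mass at most $\tau/4$ outside $[-z_0-1,z_0+1]$. So at some $y$ in this interval, $\pi$ is at least $1+\tau/4$ times the standard normal density. Let $G$ have marginal $\cN(\rho y,\sigma^2)$ along $v$. By symmetry of the bivariate normal density, $\E_Dr$ equals that density ratio, so $\E_Dr\ge1+\tau/4$. Also $r\le V:=e^{y^2/2}/\sigma=\poly(1/\tau)$. With $\theta=\tau/(8V^2)$,
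\[\E_D\ln(1+\theta(r-1))\ge\theta\tau/4-\theta^2V^2=\tau^2/(64V^2).\qedhere\]
\end{proof}

Let $2\eps$ be the lower bound of Lemma~\ref{lem:onepancake} for parameter $\tau/2$. Let $W^2=C(d+T+1/\eps)$, and let $N=\poly(W)$ be large enough. Run the learner to obtain $h$, set $h'=(1-\eps/4)h+(\eps/4)\gamma$, and draw $N$ more samples $x_i$. Answer ``alternative'' if any sample seen lies outside $B_W$, if the learner rejects, or if $\prod_ih'(x_i)/\gamma(x_i)\ge100$.

Under the null, the first event has probability at most $0.01$. With probability $0.9$ the learner accepts and $\int h\le1$, and then the third event has probability at most $0.01$ by Markov's inequality.

Under the alternative, if $D(B_W)\le1-\tau/2$, the first event occurs with probability $0.99$. Otherwise $D_0=D(\cdot\mid B_W)$ satisfies the alternative with parameter $\tau/2$. Conditioned on the first event not occurring, the samples are i.i.d.\ from $D_0$. With probability $0.9$, either the learner rejects or $\E_{D_0}\ln(h/\gamma)\ge\eps$. In the latter case $\ln(h'/\gamma)$ has mean at least $\eps/2$, and on $B_W$ it lies in $[\ln(\eps/4),T+W^2+d]$. By Hoeffding's inequality, the third event occurs with probability $0.99$. \qed

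\subsection{Proof of Corollary~\ref{cor:uncond}}

For (a), run Theorem~\ref{thm:list}(b) with $\alpha=1/(2dk)$, obtaining $\Gamma_1,\dots,\Gamma_N$. Output $h=\frac12\Gamma_0+\frac1{2N}\sum_{a\ge1}\Gamma_a$. By convexity, $\KL ph\le\sum_iw_i\KL{G_i}h$. If $w_i\ge\alpha$, then $\KL{G_i}h\le O((b+\log d)\log^2(1/\alpha))+\ln(2N)$. The other components contribute $k\alpha\cdot O(db)=O(b)$ in total.

For (b), apply Theorem~\ref{thm:main} with a brute-force detector. Draw $\poly(d/\tau)$ samples, and answer ``alternative'' if one has norm above $Cd/\tau$. Otherwise compare empirical and Gaussian probabilities over a net of $(d/\tau)^{O(d)}$ halfspaces. Correctness follows from Hoeffding's inequality and a union bound. \qed

\section{Conclusions and Future Work}

Small weights, unequal covariances, poor conditioning and outliers add only a quasi-polynomial cost to that of detecting one non-Gaussian direction. Some questions remain open:
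\begin{itemize}[itemsep=0.1em]
\item Does a test for \emph{exact} parallel pancakes already suffice? The natural route is a Gaussian analogue of the reduction from adversarial to random noise for parities \cite{FGKP09}.
\item Can the overhead be made polynomial when the data are an exact mixture? Can the hypothesis be made a mixture of only $\poly(k/\eps)$ Gaussians?
\end{itemize}

\appendix
\section*{Appendix}
\paragraph{Organization} Appendix~\ref{app:related} covers related algorithms and the origins of the ideas we use. Appendix~\ref{app:prelim} proves the lemmas of Section~\ref{sec:prelim}.

\section{Additional Related Work}\label{app:related}

For a common spherical covariance, polynomial-time algorithms are known for clustering at nearly optimal separation \cite{LL22} and, recently, for density estimation \cite{TH26}. For different covariances, the closest algorithmic work is \cite{CKS24}. It assumes well-conditioned components and combines crude parameter estimates with piecewise polynomial regression, in time $d^{\poly(k/\eps)}$. Maintaining warm starts while noise is gradually removed appears, for spherical mixtures, in \cite{GKL24}. Sum-of-squares lower bounds for refuting a hidden non-Gaussian direction are proved in \cite{DKPP24}.

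Building a density from one-dimensional corrections is the idea of projection pursuit \cite{FSS84}. Our reduction is also analogous to Jackson's harmonic sieve \cite{Jac97} and to the reduction of DNF learning to noisy parities \cite{FGKP09}. In those settings the reference distribution is given, whereas most of our work goes into finding it. The objective $\Psi$ is a truncated form of the one in \cite{NWJ10}. Guarantees (b) and (c) follow the format of testable learning \cite{RV23}, where one-sided approximations play a similar role \cite{GKK23}. Extracting exponential tilts from gradients, as in Lemma~\ref{lem:step}, is in the spirit of \cite{Eld18}.

\section{Omitted Details from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
Part (i) follows from \eqref{eq:formulas}, since $\psi(\lambda)\ge c\min((\lambda-1)^2,|\lambda-1|)$ and $\psi(\lambda)\ge-1-\ln\lambda$. For (ii), $Q=\ln(G/\gamma)$ satisfies $\Pr_G[Q\le-t]\le e^{-t}$, so $\E_G|Q|\le\Phi+2$. By Fact~\ref{fact:poly}, $\|Q\|_t=O(t\Phi)$ under $G$, and Markov's inequality applies. For (iii), data processing gives $\Phi\ge G(A)\ln(1/\gamma(A))-\ln2$.
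\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deconv}]
The mean term at most doubles, since $S-sI\succeq S/2$. For a vector $v$, let $r=v^\top\Sigma v/v^\top Sv$, and let $r'$ be the same ratio after subtracting $sI$ from both matrices. Then $r'\le\max(1,2r-1)$ and $1/r'\le\max(1,2/r-1)$. By Courant--Fischer, the sorted generalized eigenvalues $\lambda_j,\lambda_j'$ obey the same inequalities. So either $1\le\lambda_j'\le2\lambda_j-1$ or $\lambda_j^2\le\lambda_j'\le1$. For $y\ge0$, we have $\psi(1+y)=\int_0^y\frac t{1+t}\dd t$ and $\psi(e^{-y})=\int_0^y(1-e^{-t})\dd t$. Both integrands are concave and vanish at zero, so doubling $y$ at most quadruples either integral. Hence $\psi(\lambda_j')\le4\psi(\lambda_j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:marginal}]
(i) Project onto the direction of $\xi$. Integration by parts bounds the contribution of $[-\tau^{-1/2},\tau^{-1/2}]$ by $2\tau+2\|\xi\|\sqrt\tau$. Outside this interval, $\gamma$ has mass at most $\tau$ and $D$ has mass at most $3\tau$.

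(ii) Let $\rho=\sqrt{1-\sigma^2}$. By symmetry, assume $\Pr[z\le t]\ge\Pr[g\le t]+\tau$. By Chebyshev's inequality, $\Pr[\rho z+\sigma g\le\rho t+\sqrt\sigma]\ge\Pr[z\le t]-\sigma$. On the other hand, $\Pr[g\le\rho t+\sqrt\sigma]\le\Pr[g\le t]+O(\sqrt\sigma)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trig}]
By submultiplicativity, it suffices to approximate each factor within $\eta'=(\eta/(AdW))^{O(t+1)}$. In $P$, replace each $x_j$ by $Y\sin(x_j/Y)$. This function has norm $Y+1$ and is within $W^3/Y^2$ of $x_j$ on $B_W$, so $Y=(AdW/\eta)^{O(t+1)}$ suffices. Extend $\varphi$ to the torus $(\R/4W\mathbb Z)^r$, keeping its bound and its Lipschitz constant. Convolve it with the product Fej\'er kernel of order $N$. The error is $O(ArW\log N/N)$, and there are at most $(2N+1)^r$ coefficients, each bounded by $A$. Take $N=\poly(AdW/\eta')$.
\end{proof}

\end{document}
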